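# A Characterization of Autoregressive Noise by the Determinants of Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the stationary noises in which the best linear estimates of polynomial trends of all degrees have variances that are rational functions of the length of the record. Time is continuous, and the noise has a known continuous covariance function. It is assumed throughout that no finite stretch of the noise linearly determines all of it.

The question comes from a computation of Parzen ([1], Example 4A). For a straight line observed during a time $T$ in noise with covariance $\sigma^2e^{-\beta|u|}$, he finds the determinant of the normal equations to be

$$W=\frac{(\beta T)^4+8(\beta T)^3+24(\beta T)^2+24\beta T}{48\sigma^4\beta^2}. \tag{1.1}$$

If $v=\beta T+2$, the numerator is $v(v^3-8)$. Up to scale, these factors are the first two of the polynomials that Burchnall and Chaundy [2] introduced and that Adler and Moser [3] connected with the Korteweg–de Vries equation. One is led to ask whether this is an accident, and for which noises such determinants are polynomials at all.

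The statistical literature contains two kinds of related results. One kind gives the leading term of the variance for long records; see Grenander and Rosenblatt [4] and, for the mean, the recent survey of Ginovyan [5]. The other gives exact estimates for particular covariances, notably autoregressive ones, as in [1] and in Dette, Pepelyshev, and Zhigljavsky [6]. I know of no earlier result that recovers the noise from the algebraic form of these variances, or that gives the factorization below.

Our main tool is Krein's theory of prediction from a finite interval [7], as developed by Dym and McKean [8] and de Branges [9]. We also borrow from Duistermaat and Grünbaum [10] the idea that a rational differential equation without monodromy has elementary solutions. Their classification has been extended by Grigorev and Mukhin [11], who also study chains of Darboux transformations that remain polynomial. Those papers classify differential operators. Here we must show that the variances force the monodromy to vanish, exclude the chains of Bessel type, and then recover the spectrum.

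Call a noise an *autoregressive scheme with lag at most $\tau$* if it has a spectral density $1/(2\pi P(\omega))$, where $P$ is even, entire of exponential type at most $\tau$, positive on the real axis, and satisfies $\int(1+\omega^2)^{-1}\log^+P\,d\omega<\infty$. Polynomial $P$ gives the usual schemes. For Gaussian noise, $\tau=0$ gives the Markov processes of Levinson and McKean [12]. Positive $\tau$ admits equations with delay. The results are as follows.

*Factorization:* For such a scheme and $T>\tau$, the determinant for a trend of any degree is a constant times the product of two consecutive Adler–Moser polynomials (Theorem 4.1). For noises with an invertible autoregressive representation having enough moments, the resulting formula for the reciprocal of the variance holds with an error that tends to zero (Theorem 4.2).

*Characterization:* The determinants of all degrees are polynomials for $T>\tau$ only for these schemes. The variances of all degrees are rational for $T>\tau$ exactly when the noise has the covariance of a derivative of such a scheme, of order zero or more, plus an uncorrelated random constant (Theorem 5.1). No finite number of degrees suffices for either conclusion (Section 6).

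We do not classify the noises whose variances are rational only on a bounded range of $T$.

## 2. The Inner Products of a Stationary Noise

Let $N(t)$ be a real stationary time series with mean zero and covariance

$$R(t)=\int_{-\infty}^\infty e^{it\omega}\,d\mu(\omega), \tag{2.1}$$

where $\mu$ is finite and even. Put $w_j(t)=t^j/j!$ and $T=2x$. We observe

$$X(t)=\beta_0w_0(t)+\cdots+\beta_qw_q(t)+N(t),\qquad -x\le t\le x. \tag{2.2}$$

Let $H_x$ be the reproducing-kernel Hilbert space of $R(s-t)$ on this interval. Its inner product $(\cdot,\cdot)_x$ is extended bilinearly to complex functions. For real $h$ in $H_x$,

$$h(t)^2\le R(0)\,(h,h)_x. \tag{2.3}$$

Let $\mathcal E_x$ be the closed span in $L_2(\mu)$ of the functions $e^{tz}$, $|t|\le x$, where $z=i\omega$. The noise is *admissible* if $\mathcal E_x\ne L_2(\mu)$ for every $x$. Every nondeterministic noise is admissible. Krein's theorem below shows that admissibility places the polynomials in every $H_x$, as the regression theory of [1] requires. The condition is also necessary for this. Indeed, if $\mathcal E_x=L_2(\mu)$, then $w_1$ would have the same norm in $H_y$ for all $y\ge x$, contrary to (2.3).

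For admissible noise define $W_0=1$ and

$$W_q=\det\{(w_j,w_k)_x\}_{0\le j,k<q},\qquad I_q=\frac{W_{q+1}}{W_q},\qquad V_q=\frac1{I_q}. \tag{2.4}$$

These positive quantities do not depend on the position of the interval. By [1], Theorem 4.1, $V_q$ is the variance of the best linear unbiased estimate of $\beta_q$ in (2.2). Smooth weighting functions give a dense set of linear estimates, and unbiasedness imposes finitely many continuous constraints. Hence

$$V_q=\inf\Big\{\int|\hat\phi|^2d\mu:\ \phi\in C_c^\infty(-x,x),\ \int\phi w_j\,dt=\delta_{jq}\text{ for }0\le j\le q\Big\}. \tag{2.5}$$

We use the spaces of de Branges with the plane turned through a right angle. A *de Branges function* is a real entire function $E$, without zeros on the imaginary axis, such that $|E(-z)|<|E(z)|$ for $\operatorname{Re}z>0$. The space $B(E)$ of entire functions has squared norm $(2\pi)^{-1}\int|\Phi(i\omega)/E(i\omega)|^2d\omega$ and reproducing kernel $G_E(z,\bar\zeta)$, where

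$$G_E(z,\zeta)=\frac{E(z)E(\zeta)-E(-z)E(-\zeta)}{z+\zeta}. \tag{2.6}$$

We state two known theorems without proof.

**ORDERING THEOREM** ([9], Theorem 35). *If $B(E_1)$ and $B(E_2)$ are isometrically contained in the same $L_2(\mu)$, and $E_1/E_2$ is of bounded type in the right half-plane, then one space contains the other.*

**KREIN'S THEOREM** ([7]; [8], Chaps. 5 and 6; see [13] for the passage from strings to systems). *To an admissible noise there correspond measurable functions $h_1,h_2\ge0$ on $[0,\infty)$, with $h_1+h_2=1$ and $\int_0^\infty\sqrt{h_1h_2}\,ds=\infty$, having the following properties. Let*

$$\partial_s\tilde C=zh_2\tilde S,\qquad \partial_s\tilde S=zh_1\tilde C,\qquad \tilde C(0,z)=1,\quad \tilde S(0,z)=0. \tag{2.7}$$

*For $x>0$ let $s(x)$ be the least root of $\int_0^s\sqrt{h_1h_2}=x$, and let $C(x,z)$ and $S(x,z)$ be the values of $\tilde C$ and $\tilde S$ at $s(x)$.*

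*(a) Every exponential $e^{zt}$ belongs to the complexification of $H_x$, and*

$$G_x(z,\zeta):=(e^{zt},e^{\zeta t})_x=\frac{C(x,z)S(x,\zeta)+S(x,z)C(x,\zeta)}{z+\zeta}. \tag{2.8}$$

*(b) As functions of $z$, $C$ and $S$ are entire of exponential type $x$, with finite logarithmic integral on the imaginary axis. They are therefore of bounded type in the right half-plane.*

*(c) For every $\lambda>0$, $E=(\lambda C+S/\lambda)/\sqrt2$ is a de Branges function, and $\mathcal E_x=B(E)$ isometrically. In particular,*

$$R(t)=\frac1{2\pi}\int e^{it\omega}|E(i\omega)|^{-2}d\omega,\qquad |t|\le2x. \tag{2.9}$$

*Conversely, every such pair $h_1,h_2$ with $h_1=1$ on an initial interval corresponds to an admissible noise.*

Note that $C$ is even in $z$, $S$ is odd, and $C(x,0)=1$. Also $G_x(z,\zeta)=\sum(w_j,w_k)_xz^j\zeta^k$. From now on a prime denotes differentiation in $x$.

## 3. A Relation Between Successive Degrees

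The quantities $I_q$ may be read off from a continued fraction.

**LEMMA 3.1.** *Fix $x$. Let $C_0$ be an even power series in $z$ with constant term 1, and $S_0$ an odd one, that represent $G_x$ as in (2.8). Define*

$$C_{q+1}=\frac{S_q}{zI_q},\qquad S_{q+1}=\frac{I_q(C_q-C_{q+1})}{z}. \tag{3.1}$$

*Then $C_q=1+O(z^2)$ is even and $S_q=zI_q+O(z^3)$ is odd. Consequently,*

$$\frac{S_0}{C_0}=\cfrac{zI_0}{1+\cfrac{z^2I_1/I_0}{1+\cfrac{z^2I_2/I_1}{1+\cdots}}}. \tag{3.2}$$

**PROOF.** Form $G^{(q)}$ from $C_q,S_q$ as in (2.8), so that $G^{(q)}(z,0)=S_q(z)/z$. If $G^{(q)}(0,0)=I_q$, substitution of (3.1) gives

$$z\zeta\,G^{(q+1)}(z,\zeta)=G^{(q)}(z,\zeta)-\frac{G^{(q)}(z,0)\,G^{(q)}(0,\zeta)}{G^{(q)}(0,0)}.$$

This is one step of Gaussian elimination on the matrix $\{(w_j,w_k)_x\}$. The next pivot $G^{(q+1)}(0,0)$ is therefore $W_{q+2}/W_{q+1}=I_{q+1}$, and the first assertion follows by induction. Further, (3.1) yields $C_q=C_{q+1}+z^2(I_{q+1}/I_q)C_{q+2}$, which gives (3.2).

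**THEOREM 3.1.** (*Relation between successive degrees.*) *For every admissible noise, every $q\ge0$, and almost every $x$,*

$$I_q'\,I_{q+1}'=I_q^2. \tag{3.3}$$

*Moreover, with $\rho=I_0'$, we have almost everywhere $0<\rho<\infty$ and*

$$C'=zS/\rho,\qquad S'=z\rho C. \tag{3.4}$$

*On an interval where $I_0$ and $I_1$ are locally absolutely continuous, so are $C$ and $S$.*

For $q=0$ this restates Krein's formula for the exponential type. The step from $q$ to $q+1$ is the known transformation of a string that multiplies its spectral measure by $\omega^2$ ([8], Chap. 6). We include a proof because we need it in this form.

**PROOF.** Let $Z$ consist of the points that are not Lebesgue points of $h_1$, together with those where $h_1h_2=0$. The map $s\mapsto\int_0^s\sqrt{h_1h_2}$ carries $Z$ to a null set. At any $x$ outside that set, $s'(x)=(h_1h_2)^{-1/2}$. Thus (3.4) holds with $\rho=\sqrt{h_1/h_2}$, and the coefficient of $z$ in its second equation shows that $\rho=I_0'$.

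Start (3.1) from $C,S$, and suppose that $C_q,S_q$ satisfy (3.4) at $x$ with coefficient $I_q'$. Differentiation of (3.1) gives

$$C_{q+1}'=z\frac{I_q'}{I_q^2}S_{q+1},\qquad S_{q+1}'=z\frac{I_q^2}{I_q'}C_{q+1}.$$

The coefficient of $z$ in the second equation is (3.3), and the induction continues.

Finally, by (2.7) the numerator of (2.8), divided by $z+\zeta$, equals

$$\int_0^{s(x)}\big[h_1\tilde C(s,z)\tilde C(s,\zeta)+h_2\tilde S(s,z)\tilde S(s,\zeta)\big]\,ds.$$

With $m(s)=\int_0^sh_1$, it follows that $I_0=m(s(x))$ and $I_1=\int_0^{s(x)}m^2h_2\,ds$. Hence, for $x<y$,

$$s(y)-s(x)\le I_0(y)-I_0(x)+\frac{I_1(y)-I_1(x)}{I_0(x)^2},$$

which proves the last assertion.

## 4. General Solution for Autoregressive Schemes

Consider an autoregressive scheme with lag at most $\tau$. Akhiezer's theorem ([14], Appendix V) gives $P(\omega)=|A_*(i\omega)|^2$, where $A_*$ is entire of type at most $\tau/2$ and has no zeros in $\operatorname{Re}z\ge0$. Removing an exponential factor, we obtain a real entire function $A$, outer in the right half-plane, such that

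$$P(\omega)=|A(i\omega)|^2,\qquad |A(-z)|\le e^{\tau\operatorname{Re}z}|A(z)|\quad(\operatorname{Re}z\ge0). \tag{4.1}$$

The inequality holds because $A(-z)/A(z)$ is of bounded type, has mean type at most $\tau$, and has modulus 1 on the axis.

Define polynomials $p_k(x)$, zero for $k<0$, and their Hurwitz determinants $\theta_n(x)$ by

$$\frac{e^{xz}A(z)}{A(0)}=\sum_kp_k(x)z^k,\qquad \theta_n=\det\{p_{2j-i}\}_{1\le i,j\le n},\qquad \theta_0=\theta_{-1}=1. \tag{4.2}$$

**THEOREM 4.1.** (*Factorization of the determinant.*) *For an autoregressive scheme with lag at most $\tau$, and for $T=2x>\tau$ and $q\ge0$,*

$$W_q=\big(2A(0)^2\big)^q\,\theta_q\theta_{q-1},\qquad V_q=\frac{\theta_{q-1}}{2A(0)^2\,\theta_{q+1}}. \tag{4.3}$$

*The polynomial $\theta_n$ has degree $n(n+1)/2$, and*

$$\theta_{n+1}'\theta_{n-1}-\theta_{n+1}\theta_{n-1}'=\theta_n^2. \tag{4.4}$$

*If $\log[A(z)/A(0)]=\sum a_kz^k$, then $\theta_n$ depends only on $x+a_1,a_3,\dots,a_{2n-1}$.*

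Equation (4.4) is the recursion that defines the Adler–Moser polynomials, up to normalization. With $y=x+a_1$, the first three are

$$\theta_1=y,\qquad \theta_2=\frac{y^3}3-a_3,\qquad \theta_3=\frac{y^6}{45}-\frac{a_3y^3}{3}+a_5y-a_3^2. \tag{4.5}$$

*Example 4A. (Schemes of finite order.)* If $A(z)=A(0)\prod(1+c_jz)$, then $a_k=k^{-1}\sum c_j^k$ for odd $k$. However high the order of the scheme, $V_q$ depends on the time constants $c_j$ only through their first $q+1$ odd power sums. For the covariance $\sigma^2e^{-\beta|u|}$ we have $A(0)^2=\beta/2\sigma^2$, $a_1=1/\beta$, and $a_3=1/3\beta^3$. The case $q=2$ of (4.3) is then (1.1).

*Example 4B. (An equation with delay.)* Let $dN(t)=-[aN(t)+bN(t-\tau)]\,dt+d\eta(t)$, where $\eta$ is a standard Wiener process. Suppose that $A(z)=z+a+be^{-\tau z}$ has no zeros in $\operatorname{Re}z\ge0$. Then (4.3) applies for $T>\tau$. In particular, $I_0=(a+b)^2T+2(a+b)(1-b\tau)$.

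**PROOF OF THEOREM 4.1.** We first identify the inner product, in a form that is classical for polynomial $A$. For $y>\tau/2$, (4.1) shows that $E_y=e^{yz}A(z)$ is a de Branges function, and $B(E_y)$ is isometrically contained in $L_2(\mu)$. Since $A$ is outer, $\log G_{E_y}(z,z)\sim2yz$ as $z\to+\infty$. By (2.3) and Krein's theorem, $\log G_x(z,z)\sim2xz$. The ordering theorem therefore gives

$$B(E_y)\subset\mathcal E_x\subset B(E_{\tilde y}),\qquad \tau/2<y<x<\tilde y.$$

The kernels are ordered in the same way. Letting $y$ and $\tilde y$ tend to $x$, we obtain $G_x=G_{E_x}$. In Lemma 3.1 we may thus take

$$C_0=\sum p_{2k}z^{2k},\qquad S_0=2A(0)^2\sum p_{2k+1}z^{2k+1}.$$

The next step is Routh's reduction of a Hurwitz determinant ([15], Chap. XV). Put $u=z^2$, $b_0=I_0/2A(0)^2$, and $b_j=I_j/I_{j-1}$ for $j\ge1$. Let $D_n(q)$ be the determinant whose rows are the first $n$ coefficients, in powers of $u$, of the first $n$ series in the list

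$$C_{q+1},\quad C_q,\quad uC_{q+1},\quad uC_q,\quad u^2C_{q+1},\quad\dots.$$

Subtract each odd row from the next, and use $C_q-C_{q+1}=b_{q+1}uC_{q+2}$. Expansion along the first column gives $D_n(q)=b_{q+1}^{\lfloor n/2\rfloor}D_{n-1}(q+1)$. Since $\sum p_{2k+1}u^k=b_0C_1$, we have

$$\theta_n=b_0^{\lfloor(n+1)/2\rfloor}D_n(0)=\prod_{j=0}^{n-1}b_j^{\lfloor(n+1-j)/2\rfloor}.$$

Hence $\theta_{q+1}/\theta_{q-1}=b_0\cdots b_q=I_q/2A(0)^2$, which proves (4.3).

Now $I_0'=2A(0)^2$. By induction, (3.3) gives $I_q'=2A(0)^2\theta_q^2/\theta_{q-1}^2$, which is (4.4). It also shows that $I_q$ is asymptotic to a positive multiple of $x^{2q+1}$, and this determines the degrees. Lastly, multiplying the series in (4.2) by an even series with constant term 1 amounts to column operations that leave $\theta_n$ unchanged. We may therefore delete the even $a_k$. This completes the proof.

The same polynomials govern a much larger class of noises when the record is long.

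**THEOREM 4.2.** (*Long records.*) *Fix $q\ge0$. Let the spectral density be $1/(2\pi|A(i\omega)|^2)$, where*

$$A(z)=A_0(z)\int_{[0,\infty)}e^{-zu}\,d\nu(u).$$

*Assume that $A_0$ is a nonconstant real polynomial without zeros in $\operatorname{Re}z\ge0$. Assume that $\nu$ is a real measure with $\int(1+u)^{2q+1}d|\nu|<\infty$, whose transform is bounded away from zero in that half-plane. Define $\theta_n$, $n\le q+1$, by (4.2) from the derivatives of $A$ at $0$. Then, as $x\to\infty$,*

$$I_q=2A(0)^2\frac{\theta_{q+1}}{\theta_{q-1}}+O\Big(\int_{u>x}u^{2q+1}\,d|\nu|(u)\Big). \tag{4.6}$$

In particular, the error is exponentially small for every rational spectral density without real zeros.

**PROOF.** Put $\varepsilon=\int_{u>x}(u/x)^{2q+1}d|\nu|$, and restrict $\nu$ to $[0,x]$. For large $x$ this produces the outer factor of a scheme with lag at most $x<T$, to which (4.3) applies. The spectral density changes by a uniform factor $1+O(\varepsilon)$. By (2.5), so does $I_q$.

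For $j\le2q+1$, the $j$th Taylor coefficient of $A/A(0)$ changes by $O(x^j\varepsilon)$. Thus $p_k/x^k$ changes by $O(\varepsilon)$ for $k\le2q+1$. The determinant

$$x^{-n(n+1)/2}\theta_n=\det\{p_{2j-i}/x^{2j-i}\}$$

has a limit independent of $A$, which is nonzero by Theorem 4.1. So $\theta_{q\pm1}$ and $A(0)$ also change by factors $1+O(\varepsilon)$. Since $I_q=O(x^{2q+1})$, (4.6) follows.

## 5. Characterization of the Noises with Rational Variances

We now prove the converse of Theorem 4.1.

**THEOREM 5.1.** (*Characterization of autoregressive schemes.*) *Let the noise be admissible, and let $\tau\ge0$.*

i. *Each of $V_0,V_1,\dots$ agrees for $T>\tau$ with a rational function of $T$ if and only if*

$$d\mu(\omega)=c\,\delta_0(d\omega)+\omega^{2n}\,d\mu_0(\omega), \tag{5.1}$$

*where $c\ge0$, $n\ge0$ is an integer, and $\mu_0$ is the spectral measure of an autoregressive scheme with lag at most $\tau$. In that case, with $A$ and $\theta$ taken from $\mu_0$,*

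$$V_q=c\,\delta_{q0}+\frac{\theta_{q+n-1}}{2A(0)^2\,\theta_{q+n+1}},\qquad T>\tau. \tag{5.2}$$

ii. *Each of $W_1,W_2,\dots$ agrees for $T>\tau$ with a polynomial in $T$ if and only if the noise is an autoregressive scheme with lag at most $\tau$.*

No smoothness or absolute continuity of the spectrum is assumed, and no bound is placed on the degrees of the rational functions.

**PROOF OF SUFFICIENCY.** In (2.5) the atom contributes $c(\int\phi)^2=c\,\delta_{q0}$. The map $\phi\mapsto(-1)^n d^n\phi/dt^n$ takes the weighting functions allowed for degree $q$ onto those allowed for degree $q+n$. It multiplies $|\hat\phi|^2$ by $\omega^{2n}$. Hence (5.2) follows from Theorem 4.1, which also gives sufficiency in part ii.

For necessity, assume from now on that every $I_q$ is rational for $x>x_1=\tau/2$. We use the same symbols for the rational continuations. By (3.3), $\rho=I_0'$ is finite and positive on $(x_1,\infty)$. By Theorem 3.1, $C$ and $S$ solve (3.4) there in the ordinary sense.

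Let $\Sigma$ be the set of zeros and poles of $\rho$ in the complex $x$-plane. Let $k_a$ be the order of $\rho$ at a point $a$, and $\kappa$ its degree at infinity. Put

$$Q(x)=\prod_{a\in\Sigma}(x-a)^{2|k_a|}.$$

The pair $C,S$ continues along every path avoiding $\Sigma$. By Gronwall's inequality it remains entire of exponential type in $z$, uniformly along the path. For $z\ne0$, the system (3.4) is equivalent to

$$C''+\frac{\rho'}{\rho}C'=z^2C. \tag{5.3}$$

Each $a\in\Sigma$ is a regular singular point of (5.3), with exponents $0$ and $1-k_a$. Write $C+S=\sum u_j(x)z^j$. Then

$$u_0=1,\qquad u_{2j+1}'=\rho\,u_{2j},\qquad u_{2j+2}'=u_{2j+1}/\rho. \tag{5.4}$$

**LEMMA 5.1.** *The functions $C$ and $S$ are single-valued in $x$. There is an integer $d$ such that, for every $j$, $Qu_j$ is a polynomial of degree at most $j+d$.*

**PROOF.** By (3.2), every Taylor coefficient of $S/C$ in $z$ is rational in $x$. For small $z\ne0$, continuation around one point of $\Sigma$ therefore takes $(C,S)$ to a multiple of itself. The multiplier is an eigenvalue of the local monodromy. It equals 1 because the exponents are integers. Such loops generate the fundamental group, so $C$ and $S$ are single-valued for small $z$, and hence for all $z$.

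A single-valued primitive of a rational function is rational. Thus every $u_j$ is rational by (5.4). Induction in (5.4) gives

$$\operatorname{ord}_au_{2j}\ge-|k_a|,\qquad \operatorname{ord}_au_{2j+1}\ge k_a-|k_a|,$$

$$\deg u_{2j}\le2j+|\kappa|,\qquad \deg u_{2j+1}\le2j+1+|\kappa|+\kappa.$$

The lemma follows.

We next construct a second solution near any point $a$ at which $k=k_a\ge0$. Let $v_j$ solve (5.4), with $v_0=1$ and every integral taken from $a$. Then $v_{2j}$ vanishes at $a$ to order exactly $2j$, and $v_{2j+1}$ to order exactly $2j+1+k$. Explicitly,

$$v_{2j}(x)=\int\prod_{i=1}^j\frac{\rho(y_{2i-1})}{\rho(y_{2i})}\,dy_1\cdots dy_{2j},$$

where $y_1,\dots,y_{2j}$ lie in this order on the segment from $a$ to $x$.

On a small disk $|x-a|\le\delta$, write $\rho=(x-a)^ke^{g(x)}$ with $g$ holomorphic. The segments $[y_{2i-1},y_{2i}]$ do not overlap, so $\sum_i|g(y_{2i-1})-g(y_{2i})|$ is bounded independently of $j$. For $g=0$ the integral is

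$$(x-a)^{2j}\prod_{i=1}^j\frac1{2i(2i+k-1)}.$$

The product here lies between $1/(2j+k)!$ and $1/(2j)!$. Consequently, for a constant $M$ independent of $j$,

$$|v_j(x)|\le M\frac{|x-a|^j}{j!},\qquad v_{2j}(x)\ge\frac{(x-a)^{2j}}{M\,(2j+k)!}. \tag{5.5}$$

The first inequality holds on the disk, and the second when $a$ is real and $a<x\le a+\delta$. Thus

$$C^a=\sum v_{2j}z^{2j},\qquad S^a=\sum v_{2j+1}z^{2j+1}$$

solve (3.4), are holomorphic on the disk, and take the values $1,0$ at $a$. The Wronskian $CS^a-SC^a$ is an entire function of $z$ that does not depend on $x$.

The next lemma is the step that uses the finite variance of the noise.

**LEMMA 5.2.** *There is no point $a$ with $k_a\ge0$ for which $CS^a-SC^a$ vanishes identically.*

**PROOF.** Suppose there is one. Then $(C,S)=\gamma(z)(C^a,S^a)$, where $\gamma(z)$ is the mean of $C$ over a small circle about $a$. Thus $\gamma$ is even and entire of exponential type, with $\gamma(0)=1$. It has no zeros, since $(C,S)$ is never the zero solution. By Hadamard's theorem, $\gamma=1$.

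It follows that $u_j=v_j$. By Lemma 5.1,

$$\pi_j(x)=\frac{Q(x)u_j(x)}{(x-a)^j}$$

is a nonzero polynomial of degree at most $d$. If $a$ were not real, the real rational function $u_j$ would also vanish to order at least $j$ at $\bar a$. So would $\pi_j$, which is impossible for $j>d$. Hence $a$ is real.

All norms on the polynomials of degree at most $d$ are equivalent. Applying (5.5) on $[a+\delta/2,a+\delta]$, we find that in any such norm

$$\|\pi_j\|\le\frac{M_1}{j!},\qquad \|\pi_{2j}\|\ge\frac1{M_1(2j+k)!}, \tag{5.6}$$

with $M_1$ independent of $j$. Fix $x>\max(x_1,a)$. The first bound shows that $C$ and $S$ are $O(e^{(x-a)z})$ as $z\to+\infty$. By (2.3) and (2.8),

$$e^{2xz}\le R(0)\,G_x(z,z)=R(0)\frac{CS}{z}=O\big(z^{-1}e^{2(x-a)z}\big).$$

Therefore $a<0$.

Now take as norm the largest modulus at $d+1$ fixed points of $(x_1,\infty)$. By (5.6), at one of these points $|u_{2j}(x)|$ exceeds a fixed positive multiple of $(x-a)^{2j}/(2j+k)!$ for infinitely many $j$. Then $C(x,\cdot)$ has exponential type at least $x-a>x$. This contradicts part (b) of Krein's theorem.

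**LEMMA 5.3.** *There are real rational functions $\xi_0,\dots,\xi_L$ such that, with $\chi(x,z)=\sum_{j=0}^L\xi_j(x)z^{-j}$, the function $e^{zx}\chi(x,z)$ solves (5.3) for every $z\ne0$. As $x\to+\infty$, $\sqrt\rho\,\chi\to1$ and $\sqrt\rho\,\chi'\to0$, locally uniformly in $z\ne0$.*

**PROOF.** We first show that every solution of (3.4) is single-valued. Near a zero $a$ of $\rho$, the solutions $(C,S)$ and $(C^a,S^a)$ are single-valued. By Lemma 5.2 they are independent except for a discrete set of $z$.

Near a pole, use the symmetry $(C,S,\rho)\mapsto(S,C,1/\rho)$ of (3.4). The construction above gives a holomorphic solution that equals $(0,1)$ at $z=0$, where $(C,S)=(1,0)$. Again we have two single-valued solutions, independent except for a discrete set of $z$. By continuity, the monodromy is trivial for every $z$.

The rest of the argument is of the kind used in [10]. Substitution of $e^{zx}\chi$ in (5.3) gives

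$$2\chi'+\frac{\rho'}\rho\chi=-\frac1z\Big(\chi''+\frac{\rho'}\rho\chi'\Big).$$

This has a formal solution $x^{-\kappa/2}\sum_{m\ge0}\chi_m(z)x^{-m}$ with $\chi_0=1$. The recursion expresses $2m\chi_m$ through earlier coefficients and shows that each $\chi_m$ is a real polynomial in $1/z$.

Fix $z>0$. Infinity is an irregular singular point of rank one, so some actual solution $\chi$ has this asymptotic expansion throughout a closed sector of opening $2\pi$ ([16], Chap. 7, Sec. 2). This $\chi$ is single-valued. It has at most a pole of order $|k_a|$ at each $a\in\Sigma$, and it grows at most like a power at infinity.

Hence $Q\chi$ is a polynomial in $x$, and $\kappa$ is even. Moreover, $Q\chi$ is the polynomial part of $Qx^{-\kappa/2}\sum\chi_mx^{-m}$, which involves only finitely many $\chi_m$. So $\chi$ has the stated form for $z>0$, and the differential equation extends to all $z\ne0$. The limits follow after multiplication by a constant.

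**PROOF OF NECESSITY IN PART i.** Put $C_\pm=e^{\pm zx}\chi(x,\pm z)$ and $S_\pm=\rho C_\pm'/z$. These pairs solve (3.4). Letting $x\to\infty$, we find that $C_-S_+-S_-C_+=2$. Since $C$ is even in $z$, for $z\ne0$ we have

$$(C,S)=F(z)\,(C_+,S_+)+F(-z)\,(C_-,S_-),\qquad F=\tfrac12(C_-S-S_-C). \tag{5.7}$$

For each $x>x_1$, the function $z^{L+1}e^{xz}F(z)$ is a combination of $C(x,z)$ and $S(x,z)$ whose coefficients are real polynomials in $z$. Thus $z^{2L+2}F(z)F(-z)$ is entire, of type at most $2x$, with finite logarithmic integral on the imaginary axis. As $x>x_1$ is arbitrary, its type is at most $\tau$.

For real $\omega\ne0$ the values $F(\pm i\omega)$ are conjugate. They cannot vanish, since $(C,S)$ is not the zero solution. We may therefore write

$$2F(i\omega)F(-i\omega)=\omega^{-2n}P(\omega), \tag{5.8}$$

with $n$ an integer. Here $P$ is even, entire of type at most $\tau$, positive on the real axis, and has finite logarithmic integral.

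In part (c) of Krein's theorem take $\lambda=\sqrt{\rho(x)}$. By (5.7) and Lemma 5.3, as $x\to\infty$,

$$|E(i\omega)|^2\to2|F(i\omega)|^2$$

locally uniformly for $\omega\ne0$. By (2.9), the measures $d\omega/(2\pi|E(i\omega)|^2)$ converge weakly to $\mu$. Away from the origin, $\mu$ consequently has the density $\omega^{2n}/(2\pi P(\omega))$.

Since $\mu$ is finite, $n\ge0$ and $1/P$ is integrable. Whatever remains of $\mu$ is an atom at the origin. This proves (5.1).

**PROOF OF NECESSITY IN PART ii.** If every $W_q$ is a polynomial, the preceding results apply, and $\rho=W_1'$ is a polynomial. Suppose that it has a zero of order $k\ge1$ at $a$. All orders below are taken at $a$.

If $I_0,\dots,I_{m-1}$ vanish at $a$, then (3.3) gives

$$\operatorname{ord}I_j=k+2j+1\quad(j<m),\qquad \operatorname{ord}I_m'=k+2m. \tag{5.9}$$

Suppose that all the $I_j$ vanish at $a$. By (3.2) and (5.9), every Taylor coefficient of $S/C$ then vanishes there to order at least $k+1$. Induction in (5.4) shows that all the $u_j$ are holomorphic at $a$, and that those of odd index vanish there. Evaluating the Wronskian at $a$ gives $CS^a-SC^a=0$, contrary to Lemma 5.2.

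There is therefore a first $m$ with $I_m(a)\ne0$. By (3.3), $I_{m+1}'$ has a pole of order $k+2m$. Whenever $I_j'$ has a pole of order $l$, the rationality of $I_j$ requires $l\ge2$. Then $\operatorname{ord}I_j=1-l$ and $\operatorname{ord}I_{j+1}'=2-l$. Applying this $m+1$ times, we obtain $k\ge2$ and

$$\operatorname{ord}I_{m+i}=-(k+2m-2i+1),\qquad 1\le i\le m+1.$$

The first $m$ of these orders cancel the orders of $I_0,\dots,I_{m-1}$ in (5.9). Hence $W_{2m+2}=I_0\cdots I_{2m+1}$ has order $1-k<0$, which is impossible for a polynomial.

Thus $\rho$ is constant, and $V_0$ decreases like $1/x$. By (5.2), $c=0$ and $n=0$. This completes the proof of Theorem 5.1.

## 6. Insufficiency of Finitely Many Degrees

Theorem 5.1 uses every degree, and this cannot be avoided.

**THEOREM 6.1.** *For every $m\ge0$ there is an admissible noise such that, for all $x>0$,*

$$I_q=\alpha_q(x+1)^{2q+2},\qquad \alpha_q=\frac1{4^q\,q!\,(q+1)!},\qquad 0\le q\le m. \tag{6.1}$$

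*Its determinants $W_1,\dots,W_{m+1}$ are polynomials, but it is not of the form (5.1) for any $\tau$.*

**PROOF.** Put $r_{m+1}=0$, and define $r_m,\dots,r_0$ by

$$\frac1{r_q}=\frac1{z\alpha_q}+\frac{r_{q+1}}{\alpha_q^2}.$$

Then $r_0$ is the continued fraction (3.2), terminated at $I_m$, with $I_q=\alpha_q$. It is odd and rational, vanishes at $0$, and has positive real part in the right half-plane.

By the Stieltjes–Cauer expansion at infinity [17], $r_0$ is obtained from $0$ by finitely many alternating steps $r\mapsto r+lz$ and $1/r\mapsto1/r+lz$. Each step has $l>0$, and the first is of the first kind. These steps are the effect of (2.7) on $\tilde S/\tilde C$ across an interval of length $l$ where $(h_1,h_2)$ is $(1,0)$ or $(0,1)$, respectively.

Begin $h_1,h_2$ with these intervals. Continue them with $h_1/h_2=\rho^2$ and $ds=(\rho+1/\rho)\,dx$, where $\rho=2(x+1)$. The converse part of Krein's theorem gives an admissible noise. For this noise $C$ and $S$ are smooth in $x>0$, and $S/C\to r_0$ as $x\to0$.

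By (3.2), $I_q(0+)=\alpha_q$ for $q\le m$. The functions in (6.1) satisfy (3.3), and the first has derivative $\rho$. So (6.1) follows by induction on $q$.

For this noise $V_0=(x+1)^{-2}$. For a noise of the form (5.1), formula (5.2) shows that $V_0$ approaches its limit like an odd power of $1/x$. The noise just constructed is therefore not of that form.
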